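# Counterfactual Copulas without Exogeneity: Root-$n$ Estimation of the Sharp Identified Set and Its Application to Intergenerational Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the counterfactual copula when the policy variable is endogenous, so that each unit's counterfactual outcomes are only known to lie in a set. We prove that the entire sharp identified set of copulas is estimated by its sample analogue at rate $n^{-1/2}$ in Hausdorff distance. The bound holds in finite samples, for every distribution of the data, any number of outcomes and any semialgebraic restriction, uniformly over policies. It needs no smoothness, overlap or tuning parameter. The estimated sharp bounds on Spearman's rho and Kendall's tau always have a limit distribution. For intergenerational mobility, we solve for these bounds under monotone returns to schooling, give conditions for normality and bootstrap validity, and characterize the means-tested college programs that cannot increase income persistence.

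## 1 Introduction

Whether wider access to college would weaken the link between the incomes of parents and children is a question about an unobserved copula. Building on Rothe (2010) and Chernozhukov, Fernández-Val and Melly (2013), Lai and Su (2023) formalize it with the model
$$Y_j=g_j(X,\varepsilon_j)\quad\text{and}\quad Y_j^*=g_j(X^*,\varepsilon_j),\qquad j=1,2,$$
in which a policy moves the covariates from $X$ to $X^*$. They identify the copula of $Y^*$ and estimate it at rate $n^{-1/2}$, assuming that the covariates are independent of the unobservables. In their application, this makes schooling unrelated to ability. They acknowledge that the assumption is strong, and selection is the central difficulty in the debate on college as an equalizer (Torche, 2011; Zhou, 2019).

We replace exogeneity by a restriction $Y^*\in\Gamma(Z)$, where $Z$ is observed and $\Gamma$ is a known set-valued map. For example, schooling may never lower income (Manski, 1997), or its return may lie in a given range. The copulas compatible with the data then form an infinite-dimensional set. Its natural estimator imputes the counterfactual outcomes in every admissible way and collects the resulting copulas.

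It is not evident that this estimator is even consistent. It has a free parameter for each observation, and each imputation changes the ranks of the other units, so it can exploit accidental patterns in the sample. Section 3 gives an example in which it does fail.

Our main result, Theorem 1, shows that the estimator converges at rate $n^{-1/2}$, with a Gaussian tail bound, whenever $\Gamma$ is described by polynomial inequalities. Nothing is assumed about the distribution of $Z$. The same holds for the identified set of joint distribution functions (CDFs), which gives an inequality of Dvoretzky–Kiefer–Wolfowitz type (Kiefer, 1961) for multivariate set-valued data. Theorem 2 derives, in the same generality, the limit distribution of the estimated sharp bounds on rank correlations. Theorems 3 and 4 give explicit formulas for the mobility problem.

Sharp identified sets of this kind are characterized by Artstein (1983) and Beresteanu, Molchanov and Molinari (2012). The closest estimation result is that of Beresteanu and Molinari (2008), who use support functions to obtain the root-$n$ rate for finite-dimensional convex sets of expectations. Fankhauser and Peled (2026) prove a law of large numbers for such sets in growing dimension. With a continuous observed variable such as parental income, Artstein's characterization consists of conditional moment inequalities, for which rates slower than root-$n$ are typical (Armstrong, 2015).

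Work on dependence with incomplete data has treated particular parameters. Asher, Novosad and Rafkin (2018) bound mobility statistics with interval-censored ranks. Cutbill and Tabri (2022) and Zeng, Adams and Bodenham (2025) bound Kendall's tau and Spearman's footrule with missing values. Tabri (2026) derives pointwise bounds on a joint CDF with known marginals and leaves sampling uncertainty open. We know of no earlier root-$n$ result for the whole identified set of joint CDFs or copulas.

Section 2 presents the model and a stability inequality for the identified set. Section 3 develops the sampling theory, Section 4 treats intergenerational mobility, and Section 5 concludes. Appendix A contains the proofs.

## 2 Identification and Estimation

We allow $p\ge2$ outcomes. The observed vector $Z$ has law $P$ on a Borel subset $\mathcal Z$ of a Euclidean space. A parameter $\theta$, in a Borel subset $\Theta$ of another Euclidean space, indexes the policy and the strength of the restrictions. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities.

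**Assumption S** (Set Restriction)

- **S1** $Y^*\in\Gamma_\theta(Z)\subseteq\mathbb R^p$ almost surely.
- **S2** There is a semialgebraic set $\mathcal S$ such that $\Gamma_\theta(z)=\{y:(\theta,z,y)\in\mathcal S\}\neq\emptyset$ for all $(\theta,z)\in\Theta\times\mathcal Z$.

*Example 1 (restricted returns).* Let $Y_1$ be parental income, $Y_2$ the child's log income, and $\Delta X\ge0$ the years of schooling added by the policy. If each child's return per year lies in $[\kappa_1,\kappa_2]$, then
$$\Gamma_\theta(Z)=\{Y_1\}\times[\,Y_2+\kappa_1\Delta X,\;Y_2+\kappa_2\Delta X\,].$$
We allow $\kappa_2=\infty$, with $\infty\cdot0=0$. Monotone treatment response is the case $(\kappa_1,\kappa_2)=(0,\infty)$. The structural model implies nothing further, because any $Y^*\in\Gamma_\theta(Z)$ is generated by an earnings equation that is linear in schooling, with a random intercept and a random slope in $[\kappa_1,\kappa_2]$.

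*Example 2 (bounded selection bias).* Let $\widetilde P=\int F_{Y|X}(\cdot|x)F_{X^*}(dx)$, the counterfactual law under exogeneity. Suppose that, given $X^*=x$, $Y^*$ is distributed as $\widetilde Y+e$, where $\widetilde Y\sim F_{Y|X}(\cdot|x)$. The bias $e$ lies in a box $B_\theta$ but is otherwise arbitrary. This fits Assumption S with $Z=\widetilde Y\sim\widetilde P$ and $\Gamma_\theta(z)=z+B_\theta$. The estimand of Lai and Su corresponds to $B_\theta=\{0\}$.

Assumption S also covers missing, bracketed or top-coded values of any outcome, and inequalities that link different outcomes.

A *completion* of $P$ is the law $\pi$ of a vector $(Z,Y^*,V)$ such that $Z\sim P$, each $V_j$ is uniform on $(0,1)$, and almost surely
$$Y^*\in\Gamma_\theta(Z)\quad\text{and}\quad Y_j^*=F_{Y_j^*}^{-1}(V_j)\ \text{ for all } j.$$
Let $C_\pi$ be the CDF of $V$. The sharp identified sets $\mathcal F_\theta(P)$ and $\mathcal C_\theta(P)$ consist of the CDFs $F_{Y^*}$ and the copulas $C_\pi$ of all completions. If $Y^*$ has ties, every copula in its Sklar representation is thus included.

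We construct completions as follows. For a real random variable $W$ and an independent uniform $\xi$, the *randomized rank* $V=F_W(W-)+\xi\{F_W(W)-F_W(W-)\}$ is uniform and satisfies $W=F_W^{-1}(V)$ almost surely (Rüschendorf, 2009). Hence, if $Y^*\in\Gamma_\theta(Z)$ and each $Y_j^*$ is a nondecreasing function of some $W_j$, the randomized ranks of the $W_j$ give a completion.

Given an i.i.d. sample with empirical measure $P_n$, our estimators are $\mathcal F_\theta(P_n)$ and $\mathcal C_\theta(P_n)$. We measure their error by the Hausdorff distance $d_H$ induced by the uniform norm.

That error is controlled by a single class of functions. Write $[m]=\{1,\dots,m\}$, and read vector inequalities coordinatewise. A *grid* $I$ of size $m$ specifies, for each $j\le p$, intervals $I_{j,1},\dots,I_{j,m}$ that cover $\mathbb R$ and are ordered:
$$y\le y'\quad\text{whenever}\quad y\in I_{j,k},\ y'\in I_{j,k'},\ k<k'.$$
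The intervals may be empty, be single points, or share endpoints. For $k\in[m]^p$, put $I(k)=\prod_jI_{j,k_j}$, and let
$$\mathcal K_{\theta,I}(z)=\{k\in[m]^p:I(k)\cap\Gamma_\theta(z)\ne\emptyset\}.$$
For $\lambda\in\mathbb R^{[m]^p}$ with $\|\lambda\|_1\le1$, define
$$g_\lambda(k)=\sum_{l\ge k}\lambda_l\quad\text{and}\quad h_{\theta,I,\lambda}(z)=\max_{k\in\mathcal K_{\theta,I}(z)}g_\lambda(k).$$
Let $\mathcal H$ be the class of all these functions, over all $m$. We write $Qh=\int h\,dQ$ and $\|P-Q\|_{\mathcal H}=\sup_{h\in\mathcal H}|Ph-Qh|$.

**Proposition 1.** *Under Assumption S2, for all laws $P,Q$ on $\mathcal Z$ and all $\theta$,*
$$d_H(\mathcal F_\theta(P),\mathcal F_\theta(Q))\le\|P-Q\|_{\mathcal H},\qquad d_H(\mathcal C_\theta(P),\mathcal C_\theta(Q))\le(p+1)\|P-Q\|_{\mathcal H}.$$

## 3 Asymptotic Theory

Although a grid of size $m$ has $m^p$ cells, Lemma 1 shows that the uniform entropy of $\mathcal H$ at scale $\epsilon$ is at most of order $\epsilon^{-1}$, up to logarithms, in every dimension. This yields the main result.

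**Theorem 1.** *Under Assumption S2, there is a constant $c_0$, depending only on $\mathcal S$, with the following property. For every law $P$, every $n$ and every $x>0$, with probability at least $1-e^{-2x^2}$,*
$$\sup_{\theta\in\Theta}d_H(\mathcal F_\theta(P_n),\mathcal F_\theta(P))\le\frac{c_0+x}{\sqrt n}
\quad\text{and}\quad
\sup_{\theta\in\Theta}d_H(\mathcal C_\theta(P_n),\mathcal C_\theta(P))\le\frac{(p+1)(c_0+x)}{\sqrt n}.$$

The rate cannot be improved, since $\Gamma(z)=\{z\}$ gives the ordinary problem of estimating a copula. For a measure of association $\nu$, let
$$\overline\nu(P)=\sup\{\nu(C):C\in\mathcal C_\theta(P)\}$$
be its sharp upper bound. Lower bounds are obtained from $-\nu$. Spearman's rho $\nu_\rho$, Kendall's tau $\nu_\tau$, Gini's gamma and Blomqvist's beta are all Lipschitz in the uniform norm. Their sharp bounds are therefore estimated at rate $n^{-1/2}$, uniformly in $P$ and $\theta$. In particular, the policy may be chosen from the same data.

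Assumption S2 cannot simply be dropped. Let $Z$ encode independent uniform points $\xi_1,\xi_2,\dots$ of $(0,1)^2$, and let $\Gamma(Z)=\{(k,k)+\xi_k:k\ge1\}$.

- In the population, suppose a completion selects the $k$th point with probability $a_k$. The density of $Y^*$ is at most one, and draws from different squares are concordant. Two independent draws are thus discordant with probability at most $\sum_k\min\{a_k^2,1/2\}\le3/4$. Hence $\nu_\tau\ge-1/2$ on the identified set.
- In the sample, there is almost surely a $k$ for which the $n$ observed values of $\xi_k$ are perfectly discordant. The estimated lower bound therefore tends to $-1$.

We turn to limit distributions, with $\theta$ fixed. Call $\nu$ a *rank functional* if $\nu(C)=\mathrm E\,J(V^{(1)},\dots,V^{(r)})$, where the $V^{(i)}$ are independent draws from $C$, and $J$ is symmetric and depends only on the signs of the differences $V_j^{(i)}-V_j^{(i')}$. Both $\nu_\rho$ and $\nu_\tau$ are rank functionals. For a completion $\pi$, let
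$$\psi_\pi(z)=r\left\{\mathrm E_\pi\big[J(V,V^{(2)},\dots,V^{(r)})\mid Z=z\big]-\nu(C_\pi)\right\},$$
where $V^{(2)},\dots,V^{(r)}$ are drawn from $C_\pi$ independently of $(Z,V)$. Define
$$\Psi=\bigcap_{\eta>0}\operatorname{cl}\{\psi_\pi:\nu(C_\pi)\ge\overline\nu(P)-\eta\},$$
with closures in the weak topology of $L_2(P)$. This set is nonempty by weak compactness. Let $\mathbb G$ be the centered Gaussian process with covariance $P(\psi\psi')$ on the mean-zero functions in $L_2(P)$. Its suprema are taken over countable dense subsets.

**Theorem 2.** *Suppose that Assumption S2 holds and that $\nu$ is a rank functional.*

*(i) For every law $P$,*
$$\sqrt n\{\overline\nu(P_n)-\overline\nu(P)\}\Rightarrow\sup_{\psi\in\Psi}\mathbb G\psi,$$
*and the limit has a finite mean.*

*(ii) If $\Psi=\{\psi\}$, then $\overline\nu(P_n)=\overline\nu(P)+P_n\psi+o_p(n^{-1/2})$. Moreover, if $P_n^b$ is the nonparametric bootstrap measure, the conditional law of $\sqrt n\{\overline\nu(P_n^b)-\overline\nu(P_n)\}$ converges in probability to $N(0,P\psi^2)$.*

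Part (i) allows ties, unattained bounds and multiple extremal completions. It implies that subsampling consistently estimates the limiting CDF at its continuity points, for any subsample size $b\to\infty$ with $b/n\to0$ (Politis and Romano, 1994, Theorem 2.1). If the actual outcome $Y$ is part of $Z$ and has continuous marginals, both parts also hold for the bound $\overline\nu(P)-\nu(C_Y)$ on the policy effect. The set $\Psi$ is then translated by the influence function of $\nu(C_Y)$.

In Example 2 we do not sample from $\widetilde P$, so the observations must be reweighted.

**Assumption W** (Weighting)

- **W1** $X^*$ is a function of $X$, and its law has a square-integrable density $w$ with respect to the law of $X$.
- **W2** There are a uniformly bounded, pointwise measurable class $\mathcal B$ with finite uniform entropy integral and a constant $c_1$ such that $\mu_h=\mathrm E[h(Y)\mid X=\cdot\,]$ lies in $c_1\mathcal B$ whenever $|h|\le1$.

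Suppose that $Y$ is bounded, $X$ has bounded convex support in $\mathbb R^d$, and the conditional density of $Y$ has bounded derivatives in $x$ up to an order exceeding $d/2$. Then W2 holds with a Hölder ball. Following the balancing idea of Kallus (2020) and Hirshberg and Wager (2021), let $\widehat w$ minimize
$$\sup_{f\in\mathcal B}\Big|\sum_{i}w_if(X_i)-\frac1n\sum_{i}f(X_i^*)\Big|+\Big(\sum_iw_i^2\Big)^{1/2}\tag{1}$$
over nonnegative weights that sum to one. Put $\widehat P=\sum_i\widehat w_i\delta_{Y_i}$.

**Proposition 2.** *In Example 2, under Assumptions S2 and W,*
$$\sup_\theta d_H(\mathcal C_\theta(\widehat P),\mathcal C_\theta(\widetilde P))=O_p(n^{-1/2}).$$

For $B_\theta=\{0\}$, this gives a root-$n$ estimator of Lai and Su's estimand that is always a copula. It avoids the difficulty with negative kernel weights that they leave for future work.

## 4 Intergenerational Mobility

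### 4.1 Scenarios

Lai and Su consider two policies: a minimum level of schooling, and a college degree for children of less educated parents. In both, $\Delta X$ is a semialgebraic function of the covariates and a threshold. Theorem 1 therefore applies to Example 1 simultaneously over thresholds and ranges of returns.

We now fix a policy and a range, and compute the bounds. Let $U=F_{Y_1}(Y_1)$ be the parental rank, $D=1\{\Delta X>0\}$, and $L$ and $R$ the endpoints of the interval for $Y_2^*$.

**Assumption M** (Monotone Returns)

- **M1** $\Gamma(Z)=\{Y_1\}\times[L,\infty)$ if $D=1$, and $\Gamma(Z)=\{(Y_1,L)\}$ if $D=0$. Both $Y_1$ and $L$ have continuous CDFs.
- **M2** The conditional CDF of $Y_1$ given $L$ is almost surely continuous. On the event $D=0$, the law of $(U,F_L(L))$ has support $[0,1]^2$.

**Assumption B** (Bounded Returns)

- **B1** $\Gamma(Z)=\{Y_1\}\times[L,R]$, where $Y_1$, $L$ and $R\ge L$ are finite and have continuous CDFs.
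- **B2** The following function is differentiable on $\mathbb R$:
$$\Phi(t)=\max_{y\in[-\infty,\infty]}\mathrm E\big[(t-U)^+1\{L\le y\}-(U-t)^+1\{R\le y\}\big].\tag{2}$$

Assumption B2 expresses positive dependence. For instance, let $L=m(U)+e$, where $m$ is strictly increasing and $e$ is normal and independent of $(U,R-L)$. For $0<t<1$, the $y$-derivative of the objective in (2), divided by $f_e(y-m(t))$, is strictly decreasing. The maximizer is then unique, and B2 follows from the envelope theorem.

### 4.2 Results

The four functionals $\pm\nu_\rho$ and $\pm\nu_\tau$ have the form
$$\nu(C)=\mathrm E[\omega(V_1-V_1')\operatorname{sgn}(V_2-V_2')],$$
where $V,V'$ are independent draws from $C$, and $\omega(a)=\pm3a$ or $\omega(a)=\pm\operatorname{sgn}(a)$, respectively. Define
$$\phi(u,y)=\mathrm E\big[1\{L\le y\}\{(1-D)\,\omega(u-U)+D\,\omega(u-U)^+\}\big].$$

**Theorem 3.** *Let $\nu\in\{\pm\nu_\rho,\pm\nu_\tau\}$. Under Assumption M1,*
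$$\overline\nu(P)=\nu(C_{Y_1L})+4\,\mathrm E\Big[D\sup_{y\ge L}\{\phi(U,y)-\phi(U,L)\}\Big].\tag{3}$$
*The sample analogue of (3) takes $O(n^2)$ operations and differs from $\overline\nu(P_n)$ by $O(1/n)$. If M2 also holds, then $\Psi$ is a singleton and Theorem 2(ii) applies.*

Although the ranks of all children interact, the bound is obtained by solving a scalar problem for each affected child. The formula also settles when the sign of a policy effect is identified.

**Corollary 1.** *Suppose that M1 holds with $L=Y_2$. Suppose that the program is means-tested, in the sense that on the event $D=1$ the law of $(U,F_{Y_2}(Y_2))$ has support $[0,u_0]\times[0,1]$. Then no compatible counterfactual increases Spearman's rho if and only if*
$$\mathrm E[U\mid Y_2]\ge u_0\quad\text{almost surely}.$$
*For Kendall's tau, the corresponding condition is $\Pr(U\le u_0\mid Y_2)\le1/2$ almost surely.*

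If the mean parental rank is linear in the child's rank with slope $\rho\ge0$, the first condition is $u_0\le(1-\rho)/2$. At the value $\rho\approx0.34$ of Chetty et al. (2014), it limits eligibility to about the poorest third of families.

A claim that a policy lowers persistence is confirmed when the upper bound falls below the actual value. The next result gives this bound when returns are restricted on both sides.

**Theorem 4.** *Under Assumption B1,*
$$\overline\nu_\rho(P)\le3+12\int_0^1\min_{0\le t\le1}\{\Phi(t)-tv\}\,dv.\tag{4}$$
*If B2 also holds, then (4) is an equality, $\Psi$ is a singleton, and the sample analogue of the right side equals $\overline\nu_\rho(P_n)+o_p(n^{-1/2})$.*

Replacing $Y_1$ by $-Y_1$ in (4) gives a valid lower bound. Under positive dependence, B2 will usually fail after this reflection, and we do not claim that the lower bound is sharp.

For Spearman's rho, the finite versions of these problems are instances of single-machine scheduling. Assumption M1 corresponds to tree precedence constraints, for which Horn (1972) gives an algorithm. The nested sets in the proof of Theorem 4 are a continuous version of Sidney's (1975) decomposition. The weighted scheduling problem for general intervals is NP-hard (Ambühl et al., 2011).

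## 5 Conclusion

Giving up exogeneity costs point identification of the counterfactual copula, but it does not cost the parametric rate. The whole sharp identified set is estimable at that rate under every distribution, and the sharp bounds on rank correlations always have limit laws.

Three limitations remain. For Gini's gamma and Blomqvist's beta we obtain the rate but no limit law. We have no polynomial-time algorithm for the general model. Restrictions across subpopulations, such as independence from an instrument, are outside Assumption S.

## Appendix A: Technical proofs

Throughout, $c$ denotes a constant that may change from line to line, and VW stands for van der Vaart and Wellner (1996).

We use two facts about semialgebraic sets (van den Dries, 1998, Chapters 2 and 6). Their projections are semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection.

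In particular, $h_{\theta,I,\lambda}(z)$ is jointly Borel in its arguments for each $m$. So $\mathcal H$ is image admissible Suslin and meets the measurability requirements of empirical process theory. The proof of Proposition 1 also shows that $\mathcal C_\theta(P_n)$ is determined, up to $2p/m$, by which patterns $(\mathcal K_{\theta,I}(Z_i))_{i\le n}$ occur among grids of size $m$. Thus $\overline\nu(P_n)$ is a uniform limit of Borel functions of the sample.

### A.1 Proof of Proposition 1

Fix $\theta$, drop it from the notation, and put $\delta=\|P-Q\|_{\mathcal H}$.

*Transfer on a grid.* Let $I$ be a grid of size $m$, and suppose that $Z\sim P$ and $K\in\mathcal K_I(Z)$. We claim that there is $(Z',K',Y')$ with
$$Z'\sim Q,\qquad Y'\in\Gamma(Z')\cap I(K'),\qquad\max_{l\in[m]^p}|\Pr(K\le l)-\Pr(K'\le l)|\le\delta.\tag{A.1}$$
The CDFs of all $K'$ with $K'\in\mathcal K_I(Z')$ and $Z'\sim Q$ form the polytope
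$$\mathcal G=\sum_{\emptyset\ne A\subseteq[m]^p}Q(\mathcal K_I=A)\operatorname{conv}\{1\{k\le\cdot\}:k\in A\}.$$
Since $\sum_l\lambda_l\Pr(K'\le l)=\mathrm Eg_\lambda(K')$, we have $\max_{G\in\mathcal G}\langle\lambda,G\rangle=Qh_{I,\lambda}$. Also $\mathrm Eg_\lambda(K)\le Ph_{I,\lambda}$. The minimax theorem gives
$$\min_{G\in\mathcal G}\max_l|\Pr(K\le l)-G(l)|=\max_{\|\lambda\|_1\le1}\{\mathrm Eg_\lambda(K)-Qh_{I,\lambda}\}\le\delta.$$
Choose $(Z',K')$ attaining the minimum, and choose $Y'$ by a Borel selection. This proves (A.1).

*Distribution functions.* Take a completion $(Z,Y^*,V)$ of $P$ and $\eta>0$. Partition the $j$th axis into finitely many intervals, each of which is a single point or has probability at most $\eta$ under $Y_j^*$. Let $K$ index the cell containing $Y^*$, and apply (A.1).

Every orthant $(-\infty,y]$ lies between two sets of the form $\bigcup_{k\le l}I(k)$, the smaller possibly empty, whose probabilities under $Y^*$ differ by at most $p\eta$. Hence $\|F_{Y'}-F_{Y^*}\|_\infty\le\delta+p\eta$.

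*Copulas.* For the same completion, with copula $C$, take instead
$$I_{j,k}=\big[F^{-1}_{Y_j^*}((k-1)/m),\,F^{-1}_{Y_j^*}(k/m)\big],$$
with the first and last intervals extended to half-lines. Put $K_j=\lceil mV_j\rceil$. Then $Y^*\in I(K)$ and $\Pr(K\le l)=C(l/m)$.

Apply (A.1) and set $W_j=4K_j'+\arctan Y_j'$. Because the intervals are ordered, both $K_j'$ and $Y_j'$ are nondecreasing functions of $W_j$. The randomized ranks of the $W_j$ therefore have a CDF $C'\in\mathcal C(Q)$ that satisfies
$$\Pr(K'\le l)=C'\big(F_{K_1'}(l_1),\dots,F_{K_p'}(l_p)\big).$$
By (A.1), $|F_{K_j'}(l_j)-l_j/m|\le\delta$. Copulas are 1-Lipschitz in each coordinate, so $|C'(l/m)-C(l/m)|\le(p+1)\delta$. It follows that $\|C'-C\|_\infty\le(p+1)\delta+2p/m$.

Let $\eta\to0$ and $m\to\infty$, and exchange $P$ and $Q$. ∎

### A.2 Proof of Theorem 1

By Lemma 1, $\mathcal H$ has a finite uniform entropy integral. For any such class with envelope $H$, Theorem 2.14.1 of VW gives
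$$n\,\mathrm E\|P_n-P\|^2_{\mathcal H}\le c\,PH^2,\tag{A.2}$$
where $c$ depends only on that integral. Here $H=1$, so $\mathrm E\|P_n-P\|_{\mathcal H}\le c_0/\sqrt n$.

Any two values of a function in $\mathcal H$ differ by at most $\|\lambda\|_1\le1$. Changing one observation therefore changes $\|P_n-P\|_{\mathcal H}$ by at most $1/n$. By McDiarmid's inequality, $\sqrt n\|P_n-P\|_{\mathcal H}\le c_0+x$ with probability at least $1-e^{-2x^2}$. Now apply Proposition 1. ∎

### A.3 Proof of Theorem 2

We verify the two conditions of Lemma 2.

*Lipschitz continuity.* With $r-1$ arguments fixed, $J$ is constant on each of at most $r^p$ boxes, and these boxes carry all the mass of any copula. Changing the law of one argument at a time gives
$$|\nu(C)-\nu(C')|\le r(2r)^p\|J\|_\infty\|C-C'\|_\infty.$$
By Proposition 1, $\overline\nu$ is Lipschitz for $\|\cdot\|_{\mathcal H}$.

*Directional derivative.* Let $s$ be bounded with $Ps=0$, and put $P_\epsilon=(1+\epsilon s)P$ for $0\le\epsilon\|s\|_\infty<1$. Reweight a completion $\pi$ of $P$ by $1+\epsilon s(Z)$, and replace each $V_j$ by its new rank. The result is a completion of $P_\epsilon$. Reweighting by the reciprocal shows that every completion of $P_\epsilon$ arises in this way. Re-ranking leaves $J$ unchanged, so
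$$\overline\nu(P_\epsilon)=\sup_\pi\int J\prod_{i=1}^r\{1+\epsilon s(z_i)\}\,d\pi^{\otimes r}=\sup_\pi\{\nu(C_\pi)+\epsilon P(s\psi_\pi)\}+O(\epsilon^2).$$
Let $M(\eta)=\sup\{P(s\psi_\pi):\nu(C_\pi)\ge\overline\nu(P)-\eta\}$. The last supremum in the display is at least $\overline\nu(P)+\epsilon M(0+)$. For fixed $\eta$ and small $\epsilon$, it is at most $\overline\nu(P)+\epsilon M(\eta)$, because the $\psi_\pi$ are uniformly bounded. By weak compactness,
$$\lim_{\epsilon\downarrow0}\frac{\overline\nu(P_\epsilon)-\overline\nu(P)}{\epsilon}=M(0+)=\max_{\psi\in\Psi}P(s\psi).\tag{A.3}$$

Lemma 2 now gives part (i) and the expansion in part (ii). In case (ii) it also gives
$$\sqrt n\{\overline\nu(P_n^b)-\overline\nu(P_n)\}=\sqrt n(P_n^b-P_n)\psi+o_p(1),$$
and the bootstrap central limit theorem for a mean completes the proof.

For the policy effect, subtract the corresponding functional for the model $\Gamma(Z)=\{Y\}$. That model has only one completion of $P$, so its derivative is linear. Lemma 2 applies to the difference, with the union of the two classes. ∎

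### A.4 Proof of Proposition 2

At the weights $w(X_i)/\sum_jw(X_j)$, both terms in (1) are $O_p(n^{-1/2})$. This follows from W1 and from (A.2) applied to $w\mathcal B$ and $\mathcal B$. Both terms are therefore $O_p(n^{-1/2})$ at $\widehat w$. For $h\in\mathcal H$,
$$(\widehat P-\widetilde P)h=\sum_i\widehat w_i\{h(Y_i)-\mu_h(X_i)\}+\Big[\sum_i\widehat w_i\mu_h(X_i)-\frac1n\sum_i\mu_h(X_i^*)\Big]+\Big[\frac1n\sum_i\mu_h(X_i^*)-\widetilde Ph\Big].$$
The two brackets are $O_p(n^{-1/2})$ uniformly in $h$, by W2, the bound on (1), and (A.2).

Given the covariates, the first sum has independent centered terms. After symmetrization, it is sub-Gaussian for the metric $\|\widehat w\|_2\|h-h'\|_{L_2(Q)}$, where $Q\propto\sum_i\widehat w_i^2\delta_{Y_i}$. Dudley's entropy bound (VW, Corollary 2.2.8) and Lemma 1 bound its conditional expected supremum by $c\|\widehat w\|_2=O_p(n^{-1/2})$. Apply Proposition 1. ∎

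### A.5 Proof of Theorem 3

Replacing $Y_1$ by $-Y_1$ if necessary, we may take $\omega$ nondecreasing.

*Upper bound.* Take two independent draws from a completion, and mark the second by primes. By symmetry,
$$\nu(C_\pi)-\nu(C_{Y_1L})=4\,\mathrm E\big[\omega(U-U')1\{L<L',\,V_2>V_2'\}\big].\tag{A.4}$$
If $D'=0$, then almost surely $V_2>V_2'$ if and only if $L'\le Y_2^*$. If $D'=1$, then $V_2>V_2'$ implies $L'\le Y_2^*$. The integrand in (A.4) is therefore at most
$$1\{L<L'\le Y_2^*\}\{(1-D')\,\omega(U-U')+D'\,\omega(U-U')^+\}.\tag{A.5}$$
Integrating over the primed draw gives $\phi(U,Y_2^*)-\phi(U,L)$, which vanishes when $D=0$. This proves "$\le$" in (3).

*Sharpness.* The function $\phi$ is continuous on $[0,1]\times[-\infty,\infty]$. Let $T(u,l)$ be the largest maximizer of $\phi(u,\cdot)$ on $[l,\infty]$. It has two properties:

- (a) $T(u,l)$ is nondecreasing in $u$, because $\phi(u,y')-\phi(u,y)$ is nondecreasing in $u$ for $y<y'$.
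- (b) $T(u,l')=T(u,l)$ whenever $l<l'\le T(u,l)$.

Set $Y^\dagger=T(U,L)$ if $D=1$ and $Y^\dagger=L$ otherwise. Consider the admissible outcomes
$$Y_2^*=\max\{L,\min(Y^\dagger,M)\}+DU/M,\qquad M\to\infty.$$
Take a pair with $L<L'$, $U\ne U'$ and $Y^\dagger\ne L'$. If $Y^\dagger<L'$ or $D'=0$, then for large $M$ we have $V_2>V_2'$ exactly when $L'<Y^\dagger$.

Otherwise $D=D'=1$, and (b) gives $Y^\dagger=T(U,L')$, while $Y^{\dagger\prime}=T(U',L')$. By (a), for large $M$ we have $V_2>V_2'$ exactly when $U>U'$.

The integrand in (A.4) thus converges almost surely to (A.5) with $Y^\dagger$ in place of $Y_2^*$. Dominated convergence proves (3).

*Sample analogue.* Almost surely, the observed values of $Y_1$ are distinct, and so are those of $L$. Repeat the argument under $P_n$, with $T(u,l)$ the largest maximizer among the $L_i\ge l$. The events discarded above are $U=U'$, $L=L'$, $Y_2^*=L'$ and $Y^\dagger=L'$. Each now has probability at most $1/n$, and $|V_1-U|\le1/n$. So (3) holds with error $O(1/n)$. After the $L_i$ are sorted, each of the $n$ suprema is a maximum of partial sums and takes $O(n)$ operations.

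*Differentiability.* Formula (3) is unchanged if $L$ is replaced by $F_L(L)$ and $y$ ranges over $[0,1]$, so we make this replacement. Under M2, $\phi(u,y')-\phi(u,y)$ is strictly increasing in $u$ for $y<y'$. For fixed $l$ and $u<u'$, every maximizer on $[l,1]$ at $u$ is therefore at most every maximizer at $u'$. Hence the maximizer is unique for all but countably many $u$. By the first part of M2, it is almost surely unique at $(u,l)=(U,L)$.

The law $P_\epsilon$ also satisfies M1. Under it the parental rank is $U+\epsilon a(U)$, where $a(u)=\mathrm E[s(Z)1\{U\le u\}]$. The signs of rank differences do not depend on $\epsilon$. As a function of the original rank $u$ and of $y$, the new $\phi$ is thus a polynomial in $\epsilon$ of degree at most two. Its coefficients are bounded and continuous in $y$, and its first-order coefficient is linear in $s$.

For continuous functions $\varphi,\dot\varphi$ on a compact set, the envelope theorem says that the right derivative of $\max(\varphi+\epsilon\dot\varphi)$ at zero is the maximum of $\dot\varphi$ over the maximizers of $\varphi$. With uniqueness and dominated convergence, it shows that the derivative of (3) along $P_\epsilon$ is linear in $s$. Applying (A.3) to $s$ and $-s$ shows that $P(s\psi)$ is constant on $\Psi$ for every $s$. Hence $\Psi$ is a singleton. ∎

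### A.6 Proof of Corollary 1

Work on the rank scale for $L=Y_2$. The function
$$(u,l)\mapsto\sup_{y\ge l}\{\phi(u,y)-\phi(u,l)\}$$
is continuous, nonnegative and nondecreasing in $u$. By the support condition, the last term in (3) vanishes if and only if $\phi(u_0,\cdot)$ is nonincreasing.

Since $U\le u_0$ when $D=1$, we have $\phi(u_0,y)=\mathrm E[1\{L\le y\}\omega(u_0-U)]$. This is nonincreasing exactly when $\mathrm E[\omega(u_0-U)\mid L]\le0$ almost surely, which gives both conditions. ∎

### A.7 Proof of Theorem 4

*Upper bound.* If an event $A$ satisfies $\{R<y\}\subseteq A\subseteq\{L\le y\}$ for some $y$, then
$$\mathrm E[(t-U)1_A]\le\Phi(t)\quad\text{for all }t.\tag{A.6}$$
In any completion, $A=\{V_2\le v\}$ is such an event, with $y=F_{Y_2^*}^{-1}(v)$. Thus $b(v)=\mathrm E[U1\{V_2\le v\}]$ satisfies $-b(v)\le\Phi(t)-tv$. Since $\nu_\rho(C_\pi)=3-12\int_0^1b(v)\,dv$, inequality (4) follows.

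*Sharpness.* The objective in (2) equals $\mathrm E[(t-U)1_{A(t,y)}]$, where
$$A(t,y)=\{R\le y\}\cup\{L\le y,\ U\le t\}.$$
By (A.6), $\Phi$ is convex, and $P(A(t,y))$ is a subgradient at $t$ for each maximizer $y$. Under B2, this probability equals $\Phi'(t)$. Moreover, $\Phi(t)=0$ for $t\le0$ and $\Phi(t)=t-1/2$ for $t\ge1$. So $\Phi'$ is a continuous CDF on $[0,1]$.

The objective has increasing differences in $(t,y)$, so its largest maximizer $y(t)$ is nondecreasing. The events $A_t=A(t,y(t))$ therefore increase with $t$. The variable $W=\inf\{t\in[0,1]:A_t\text{ occurs}\}$ has CDF $\Phi'$, and $A_t=\{W\le t\}$ almost surely.

For $t>W$ we have $L\le y(t)$, and for $t<W$ we have $R>y(t)$. Since $W$ has no atoms and $y(\cdot)$ has countably many discontinuities, $L\le y(W)\le R$ almost surely. Hence $Y_2^*=y(W)$ and $V_2=\Phi'(W)$ define a completion. It satisfies $-b(v)=\Phi(t_v)-t_vv$, where $t_v$ is the $v$-quantile of $W$. Thus (4) is an equality.

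*Differentiability.* With $a$ as in Section A.5, the objective in (2) under $P_\epsilon$ is its value under $P$ plus
$$\epsilon\,\mathrm E\big[\{s(Z)(t-U)-a(U)\}1_{A(t,y)}\big]+O(\epsilon^2),$$
uniformly in $y$ and $t\in[0,1]$. The kinks contribute only to the remainder, because $U$ is uniform. For fixed $t$, the events $A(t,y)$ at different maximizers are nested and equally probable, so they coincide almost surely. By the envelope theorem, the perturbed function $\Phi_\epsilon(t)$ has a right derivative at $\epsilon=0$ that is linear in $s$.

Let $f(Q)$ be the right side of (4) computed under a law $Q$. Then
$$\overline\nu_\rho(P_\epsilon)\le f(P_\epsilon)\le3+12\int_0^1\{\Phi_\epsilon(t_v)-t_vv\}\,dv,$$
with equalities at $\epsilon=0$. By dominated convergence, the last expression has a derivative $\ell(s)$ that is linear in $s$. By (A.3), $P(s\psi)\le\ell(s)$ for all $s$ and all $\psi\in\Psi$. Replacing $s$ by $-s$ gives equality. So $\Psi=\{\psi\}$, and $f$ also has derivative $P(s\psi)$.

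Finally, $f$ is Lipschitz for the supremum of $|Q-Q'|$ over boxes in $\mathbb R^3$, which form a VC class. Indeed, the integrand in (2) is 1-Lipschitz in the parental rank. For $t\in[0,1]$, each of its two terms is a monotone $[0,1]$-valued function of $Y_1$ times a half-line indicator, hence a mixture of indicators of boxes. Lemma 2 gives $f(P_n)=f(P)+P_n\psi+o_p(n^{-1/2})$, which matches the expansion of $\overline\nu_\rho(P_n)$. ∎

### A.8 Lemmas

Write $N(\epsilon,\mathcal H,L_2(Q))$ for the covering number. Step 2 below is a crude version of the entropy bounds for multivariate CDFs in Blei, Gao and Li (2007). Step 3 uses the counting method of Goldberg and Jerrum (1995).

**Lemma 1.** *Under Assumption S2, there is a constant $c$, depending only on $\mathcal S$, such that for $0<\epsilon\le1$,*
$$\sup_Q\log N(\epsilon,\mathcal H,L_2(Q))\le c\,\epsilon^{-1}\log^{2p+1}(e/\epsilon).$$

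*Proof.* Let $M=2^{\ell-1}$, where $\ell\ge2$ is an integer.

*Step 1: reduction to grids of size $M$.* Fix $h_{\theta,I,\lambda}$, with $I$ of any size. For each $j$, the function $a_j(i)=\sum_{l:\,l_j<i}|\lambda_l|$ is nondecreasing with values in $[0,1]$, and
$$|g_\lambda(k)-g_\lambda(k')|\le\sum_j|a_j(k_j)-a_j(k_j')|.$$
Divide the indices on axis $j$ into $M$ consecutive, possibly empty, groups on which $a_j$ varies by at most $1/M$. Merging the intervals within groups gives a grid $\bar I$ of size $M$. Summing $\lambda$ over products of groups gives $\bar\lambda$ with $\|\bar\lambda\|_1\le1$.

On each nonempty product of groups, $g_{\bar\lambda}$ equals the value of $g_\lambda$ at the smallest index. A set meets a merged cell exactly when it meets one of its constituents. Therefore
$$\|h_{\theta,I,\lambda}-h_{\theta,\bar I,\bar\lambda}\|_\infty\le p/M.$$

*Step 2: a finite set of coefficients.* The set $[M]^p$ has fewer than $(2M)^p$ dyadic boxes. Each point lies in $\ell^p$ of them, and each set $\{l:l\ge k\}$ is a disjoint union of at most $\ell^p$ of them.

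For every dyadic box $A$, round $M\ell^p\sum_{l\in A}\lambda_l$ toward zero. The resulting integer vector has $\ell_1$ norm at most $M\ell^{2p}$. The number of such vectors is at most $\{2(2M)^p+1\}^{M\ell^{2p}}$. If $\lambda$ and $\lambda'$ give the same vector, then $\|g_\lambda-g_{\lambda'}\|_\infty\le2/M$.

Choose one representative for each vector that occurs. We obtain a set $\Lambda$ with $\log|\Lambda|\le cM\ell^{2p+1}$. Replacing $\lambda$ by its representative changes $h_{\theta,I,\lambda}$ by at most $2/M$, for every $\theta$ and $I$.

*Step 3: the positions of the cells.* Fix $\lambda\in\Lambda$. An interval is encoded by two endpoints and a number indicating its type. So $(\theta,I)$ has $N_0\le cM$ real parameters.

By the Tarski–Seidenberg theorem, whether $\Gamma_\theta(z)$ meets a box is determined by the signs of a fixed finite list of polynomials in $\theta$, $z$ and the code of the box. For given $z_1,\dots,z_v$, the vector $(h_{\theta,I,\lambda}(z_i))_{i\le v}$ is therefore determined by the signs of at most $cvM^p$ polynomials of degree at most $c$ in those $N_0$ parameters.

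Warren's bound states that $k\ge N_0$ polynomials of degree at most $d$ in $N_0$ variables have at most $(8edk/N_0)^{N_0}$ sign patterns (Goldberg and Jerrum, 1995, Corollary 2.1). If the subgraphs of our functions shatter $v$ points, it follows that $2^v\le(cvM^p)^{cM}$, and hence $v\le cM\ell$.

A VC-subgraph class of dimension $v\geq1$ that is bounded by one has $L_2(Q)$ entropy at most $cv\log(e/\epsilon)$, for every $Q$ (VW, Theorem 2.6.7). For fixed $\lambda$, the entropy at radius $1/M$ is thus at most $cM\ell^2$.

Together, the three steps give a cover of radius $(p+3)/M$ whose cardinality has logarithm at most $cM\ell^{2p+1}$. Choose $M$ of order $(p+3)/\epsilon$. ∎

The last lemma applies the principle that Lipschitz continuity upgrades a directional derivative to a Hadamard one (Shapiro, 1990). We prove it directly, because our derivative is known only along paths with bounded densities.

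**Lemma 2.** *Let $\mathcal H$ be any uniformly bounded, image admissible Suslin class with finite uniform entropy integral. Let $f$ be a functional on laws that is Lipschitz for $\|\cdot\|_{\mathcal H}$. Suppose that, for a nonempty bounded set $\Psi$ of mean-zero functions in $L_2(P)$,*
$$\lim_{\epsilon\downarrow0}\frac{f((1+\epsilon s)P)-f(P)}{\epsilon}=\sup_{\psi\in\Psi}P(s\psi)$$
*for every bounded $s$ with $Ps=0$. Then $\sqrt n\{f(P_n)-f(P)\}\Rightarrow\sup_\Psi\mathbb G\psi$, and the limit is integrable. If $\Psi=\{\psi\}$, then*
$$f(Q_n)=f(P)+Q_n\psi+o_p(n^{-1/2})$$
*for both $Q_n=P_n$ and $Q_n=P_n^b$.*

*Proof.* Let $Q_n$ be either measure and put $\mathbb H_n=\sqrt n(Q_n-P)$. Take increasing finite partitions $\mathcal A_k$ that generate the Borel sets. Let $\Pi_k$ be conditional expectation given $\mathcal A_k$ under $P$. Define
$$s_{n,k}=\sum_{A\in\mathcal A_k,\ P(A)>0}\frac{\mathbb H_n(A)}{P(A)}1_A,\qquad Q_{n,k}=(1+n^{-1/2}s_{n,k})P.$$
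Then $Q_{n,k}$ is almost surely a probability measure, and $\sqrt n(Q_{n,k}-P)h=\mathbb H_n\Pi_kh$.

*Approximation by partitions.* We first show that
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathrm E\sqrt n\,\|Q_n-Q_{n,k}\|_{\mathcal H}=0.\tag{A.7}$$
The process $\mathbb H_n$ is asymptotically equicontinuous on $\mathcal H$ for the $L_2(P)$ distance, by the uniform entropy and bootstrap central limit theorems (VW, Theorems 2.5.2 and 3.6.1). This also holds in mean, since (A.2), applied under $P$ and under $P_n$, bounds the second moment of $\|\mathbb H_n\|_{\mathcal H}$.

The variable $\mathbb H_n\Pi_kh$ is the conditional expectation of $\mathbb H_nh$ given the cells of the observations and the bootstrap weights. By Jensen's inequality, the expected modulus of continuity of $h\mapsto\mathbb H_n\Pi_kh$ is at most that of $\mathbb H_n$. It therefore suffices to check (A.7) on a finite net. There,
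$$\mathrm E\{\mathbb H_n(h-\Pi_kh)\}^2\le2P(h-\Pi_kh)^2\to0$$
by martingale convergence.

*A fixed partition.* For fixed $k$, the functions $s_{n,k}$ form a tight sequence in a finite-dimensional space. The difference quotients of $f$ are uniformly Lipschitz in $s$, so they converge uniformly on bounded subsets of that space. Hence
$$\sqrt n\{f(Q_{n,k})-f(P)\}=\sup_{\psi\in\Psi}\mathbb H_n\Pi_k\psi+o_p(1).\tag{A.8}$$
If $\Psi=\{\psi\}$, the asserted expansions follow from (A.7), (A.8) and $\Pi_k\psi\to\psi$ in $L_2(P)$.

*The general limit.* Take $Q_n=P_n$. The right side of (A.8) converges in law to $S_k=\sup_\Psi\mathbb G\Pi_k\psi$. The Lipschitz property, Jensen's inequality and (A.2) bound the absolute mean of the left side uniformly in $n$ and $k$. So $\sup_k\mathrm E|S_k|<\infty$.

Let $\mathcal E_k$ be the $\sigma$-field generated by $\mathbb G(1_A-P(A))$, $A\in\mathcal A_k$, and put $S=\sup_\Psi\mathbb G\psi$. Then $\mathbb G\Pi_k\psi=\mathrm E[\mathbb G\psi\mid\mathcal E_k]\to\mathbb G\psi$ almost surely and in $L_1$. Considering finite subsets of $\Psi$ gives $\liminf_kS_k\ge S$ and $\mathrm ES<\infty$. Conversely, $S_k\le\mathrm E[S\mid\mathcal E_k]\to S$ almost surely. Thus $S_k\to S$. By (A.7) and the Lipschitz property, $\sqrt n\{f(P_n)-f(P)\}\Rightarrow S$. ∎
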